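# Near-Optimal Regret and Fit for Elastic Stream Processing with Exogenous Loads and a Fixed Configuration Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An autoscaler must configure a graph of stream operators before it sees the offered load, and it learns their capacities from noisy measurements. Liu, Xu and Lau model the capacities as Gaussian processes. Under Slater's condition, they state $\tilde O((1+V)\sqrt T)$ dynamic regret and $\tilde O(\sqrt T)$ dynamic fit for their scheme *Dragster*, where $V$ is the variation of the optimum over $T$ slots.

We present *Convoy*, which improves both rates. We assume a fixed finite set of configurations, concave Lipschitz throughput functions, and arbitrary exogenous loads. Let $\psi=\min\{(T/\delta)^{1/3},\sqrt T\}$. With probability $1-\delta$ and without Slater's condition, *Convoy* has regret $\tilde O((1+V)\psi)$ and fit $\tilde O(\psi+V)$, even when idle capacity may not cancel overload. Given a bound $V$ on the variation, both are $\tilde O(\psi+V)$. If some configuration has a known amount of slack under every load, all backlogs can also be kept polylogarithmic.

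Under noisy capacity feedback, we prove that the regret rate $\psi+V$ is optimal up to logarithms. For polynomially small $\delta$, no scheme attains this rate for both regret and cancellation-free fit without knowing $V$. *Convoy* is not computationally efficient.

**KEYWORDS:** elastic stream processing, resource allocation, dynamic regret, dynamic fit, Gaussian processes

## 1 INTRODUCTION

A cloud stream processor adapts to its load by moving resources among the operators of a directed acyclic graph (DAG). Liu, Xu and Lau [1] formulate this task as online optimization with unknown capacities. They measure lost throughput by dynamic regret and unprocessed tuples by dynamic fit. Their main theorem bounds both by $O(\sqrt{T\log^{d+2}T})$, assuming Slater's condition and bounded variation of the optimum. Here $d$ is the dimension of an operator's configuration.

We ask for the best possible guarantee in this model. There are three obstacles. First, feasibility is discontinuous, so a tiny capacity error can change the optimal throughput by a constant. Second, the load is hidden at decision time, and a nearly optimal configuration for the last load may be poor for the next one. Third, throughput is a nonsmooth function of capacities that different configurations share, so we cannot assume that configurations are well separated.

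*Convoy* overcomes these obstacles for Lipschitz throughput functions and exogenous loads, meaning loads that are independent of the capacities and do not react to the scheme. For a fixed application with finitely many configurations and a fixed confidence level, we prove the following.

- With bounded variation, regret and cancellation-free fit are $O(T^{1/3}\log^{4/3}T)$. Slater's condition is unnecessary. Given a bound $V$ on the variation, both are $\tilde O(T^{1/3}+V)$ (Theorem 1).
- If some configuration has a known amount of slack in all slots, every backlog can be kept at $O(\log^2T)$ throughout. This costs a further factor $O(\sqrt{\log T})$ in the regret bound for bounded variation (Theorem 2).

Theorem 3 gives lower bounds for schemes that see only loads and noisy capacities. For a known variation bound, it matches the joint dependence of the regret on horizon, confidence and variation, up to logarithms. It also shows that a substantially smaller cancellation-free fit forces the regret to be squared. Finally, at polynomially small failure probabilities, it shows that not knowing the variation has a polynomial price.

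Section 2 discusses earlier work and Section 3 outlines the scheme. Sections 4 and 5 give the model, the algorithm and its analysis. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 RELATED WORK

Controllers such as *Dhalion* [2] and *DS2* [3] scale operators using rules or rate models. *Dragster* [1] combines a saddle-point method with GP-UCB [4] to obtain a regret bound. We use its model, but none of our proofs relies on its theorem. We know of no earlier bound below $\sqrt T$ for this model.

For a single static Gaussian-process objective, Iwazaki [5] sharpens the GP-UCB bound to $O(\sqrt T\log T)$ under the squared exponential kernel. Xu et al. [6] obtain $\tilde O(\sqrt T)$ contextual regret and zero signed cumulative violation for kernelized constraints. They assume Slater's condition and see the context before acting. Confidence bounds are combined with exponential weights in [7, 8], and with metrical task systems in [9]. These guarantees all contain a learning term of order at least $\sqrt T$.

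When convex objectives and constraints are fully revealed after each slot, Supantha and Sinha [10] obtain $O(\sqrt{T(1+V)})$ dynamic regret and cancellation-free violation. Without constraints, regret linear in the path length of the minimizers is known [11]. Neither result applies directly here, since the achievable capacity vectors form an unknown, nonconvex set.

Several of our tools have precedents. Lai [12] and Atsidakou et al. [13] integrate small gaps against a prior, obtaining $O(\log^2T)$ Bayes regret for stationary bandits. Separating near-ties from clear decisions is standard under margin conditions [14]. Weighting models by optimistic rewards resembles Feel-Good Thompson Sampling [15], and we use a second-order analysis of the weights as in [16]. Our restarts play the role of the exponential constraint multiplier of Sinha and Vaze [17]. Letting slack absorb estimation error is familiar from learning in queues [18].

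## 3 SYSTEM OVERVIEW OF CONVOY

*Convoy* has two levels. On the first, each candidate capacity model has *trackers* that follow the optimum the model predicts. Trackers use only past loads.

On the second, a *selector* discards models that contradict the measurements and samples a surviving tracker. Changes of the optimum are handled by the trackers, so the selector competes with only one fixed tracker. An optional *draining rule* overrides the selector when a backlog forms.

## 4 OPTIMIZATION FRAMEWORK UNDER CONVOY

### 4.1 Modeling the Application as a DAG

There are $M$ operators, numbered in topological order. In slot $t$ the sources emit at rates $r_t$. Under a capacity vector $z\in\mathbb R^M$, operator $i$ receives a vector of flows $\vec e_i$ and sends
$$e^i_j=\min\{\alpha_{i,j}z_i,\ h_{i,j}(\vec e_i)\}$$
to its successor $j$. The splitting weights $\alpha_{i,j}$ and throughput functions $h_{i,j}$ are known. The functions are nondecreasing, concave and Lipschitz on all real inputs. The examples in [1] have these properties on nonnegative inputs, and extend to all inputs with the same properties.

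Let $f_t(z)$ be the total flow into the sink, and define the overloads
$$l_{i,t}(z)=\sum_jh_{i,j}(\vec e_i)-z_i,\qquad g_t(z)=\sum_i[l_{i,t}(z)]_+ .$$
Write $\|\cdot\|$ for the $\ell_1$ norm. The upper bounds use only three properties:

- $f_t$ is concave.
- $f_t$, $g_t$ and all $l_{i,t}$ are $G$-Lipschitz, for some $G\ge1$.
- $l_{i,t}(z)+z_i$ depends only on $z_1,\dots,z_{i-1}$.

### 4.2 Resource Allocation with Unknown Capacities

Let $\mathcal X$ be the set of candidate configurations $x=(x_1,\dots,x_M)$ within the budget, with $x_i\in[0,\bar x]^d$. As in [1], it is finite. Put $K=|\mathcal X|\ge2$.

The capacity functions $y_i\sim GP(\mu_i,k)$ are independent, with $|\mu_i|\le\bar\mu$ and $k(a,a')=\exp(-\|a-a'\|_2^2/2)$. Write $y(x)=(y_i(x_i))_i$. Let $s$ be the minimum of $\sqrt{1-k(a,a')^2}$ over distinct settings $a,a'$ of the same operator.

In slot $t$ the scheme deploys $x_t\in\mathcal X$. It then sees $r_t$ and the coordinates of $y(x_t)$, each with independent $N(0,\sigma^2)$ noise. It receives no other information about the capacities.

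### 4.3 Performance Evaluation

A *model* $v$ assigns a capacity to each setting of each operator. Thus $y$ is the true model. Call $x$ *feasible for $v$* in slot $t$ if $g_t(v(x))=0$. Let $F_t(v)$ be the maximum of $f_t(v(x))$ over such $x$, or $-\infty$ if there is none. Define
$$\mathrm{Reg}_T=\sum_t\big(F_t(y)-f_t(y(x_t))\big),\qquad \mathrm{Fit}^+_T=\sum_tg_t(y(x_t)).$$
The fit of [1], namely $\sum_{t,i}l_{i,t}(y(x_t))$, is at most $\mathrm{Fit}^+_T$. The variation is
$$V_T=\min\sum_{t<T}\|y(x^*_{t+1})-y(x^*_t)\|,$$
where the minimum is over all sequences of optimal feasible configurations. We set $V_T=\infty$ if some slot has no feasible configuration.

## 5 OPTIMIZATION ALGORITHM DESIGN UNDER CONVOY

In this section, $C$ and the constants in $O(\cdot)$ depend only on $M,G,d,\sigma,\bar x,\bar\mu$. The algorithm uses one sufficiently large constant $C_0$ of this kind. In the algorithm and proofs we divide throughputs, overloads and slack by $G$, so that $f_t$, $g_t$ and $l_{i,t}$ are 1-Lipschitz.

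### 5.1 Algorithm Design

Given $T$ and a failure probability $\delta\in(0,1/2]$, put
$$\ell=\log\frac{KT}\delta,\qquad L=\ell^2\min\{K,\ell^d\},\qquad
\Psi=\min\Big\{\Big(\frac{K^2L^2T}{s\delta}\Big)^{1/3},\ \sqrt{LT}\Big\}.\tag{1}$$
We assume $T\ge L$, so that the resolution $w=L/\Psi$ is at most 1. Also put
$$\delta'=\frac\delta7,\quad \rho=\frac{\delta'}{GMKT},\quad \beta=2\log\frac{MKT}{\delta'},\quad D=2M\bar\mu+4(1+M\sqrt\beta),\quad \Lambda=\frac{C_0L}\ell .$$
We will use $8\le D=O(\sqrt\ell)$, $\ D^2\Lambda=O(L)$, $\ \log^2K=O(\Lambda)$ and $L\le\Psi$.

**Trackers.** Fix a set $\mathcal N$ of models with $\log|\mathcal N|=O(L/\ell)$ such that, with probability at least $1-\delta'$, some $v^\circ\in\mathcal N$ satisfies
$$\max_x\|v^\circ(x)-y(x)\|\le\rho.\tag{2}$$
We construct it in Section 5.2. The *defect* of $x$ under $v$ is
$$m^v_t(x)=\max\{F_t(v)-f_t(v(x)),\ g_t(v(x))\}.$$
Give $\mathcal X$ the metric $\mathrm{dist}_v(x,x')=\rho+\|v(x)-v(x')\|$ for $x\ne x'$.

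In a metrical task system, an algorithm sees a nonnegative cost function, moves, and pays the distance moved plus the cost of its new state. On every $K$-point metric there is a randomized algorithm with expected cost at most $\alpha\,\mathrm{OPT}+a_0$ on every fixed cost sequence [19; 20, Corollary 1.4]. Here $\alpha=O(\log^2K)$, OPT is the optimal offline cost, and $a_0$ does not depend on the sequence.

A tracker for $v$ runs this algorithm. It first serves a dummy sequence on which the expected cost minus $\alpha\,\mathrm{OPT}$ is within 1 of its supremum. It then serves $m^v_1,m^v_2,\dots$, and in slot $t$ recommends its state before serving $m^v_t$.

Let $\Pi$ contain $\lceil\log_2(1/\delta')\rceil$ independent trackers for each $v\in\mathcal N$. For a tracker $\pi$ with model $v$, write $x^\pi_t$ for its recommendation and $m_t(\pi)=m^v_t(x^\pi_t)$.

**Selector.** Let $\hat y_t$ be the posterior mean before slot $t$, and let $\sigma_{i,t}$ be the posterior standard deviation for operator $i$. Define the width, bonus and score by
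$$\omega_t(x)=\rho+\sqrt\beta\sum_i\sigma_{i,t}(x_i),\quad b_t(x)=2\omega_t(x)\mathbf 1\{\omega_t(x)>w\},\quad \bar f_t(x)=f_t(\hat y_t(x))+b_t(x).$$
A tracker with model $v$ is *alive* in slot $t$ if $\|v(x)-\hat y_\tau(x)\|\le\omega_\tau(x)$ for all $x$ and all $\tau\le t$.

The *agnostic* mode uses $\lambda=1/(24D)$. The *informed* mode receives a number $V\ge0$ and uses
$$\lambda=\frac{\Lambda}{C_0(V+D)\log^2K+24D\Lambda}.$$
In both modes, $\eta_0=\min\{\lambda/20,\ w/(200D^2),\ \Lambda/(5C_0\Psi)\}$.

**Algorithm 1: Convoy.** Start a phase with $\eta=\eta_0$ and unit weights. In each slot $t$:

1. Let $p_t$ be proportional to the weights of the alive trackers, or uniform on $\Pi$ if none is alive.
2. Draw $\pi_t\sim p_t$ and deploy $x_t=x_t^{\pi_t}$.
3. Observe the load and the measurements. Multiply the weight of each $\pi$ by $\exp(\eta\bar f_t(x^\pi_t)-\lambda m_t(\pi))$.
4. Update the trackers and the posterior.
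5. In informed mode only, test whether the sum of $m_\tau(\pi_\tau)$ over this phase has reached $80\Lambda/\lambda$. If so, halve $\eta$ and start a new phase with unit weights.

**Draining rule.** This option receives a slack $\varepsilon\in(0,1]$. Starting from $Q_0=0$, it maintains
$$Q_t=[Q_{t-1}+\bar l_t]_+,\qquad \bar l_t=\max_il_{i,t}(\hat y_t(x_t))+\omega_t(x_t).$$
If $Q_{t-1}>1$, slot $t$ is a *drain slot*. Then $x_t$ is drawn uniformly from
$$\mathcal S_t=\{x:\ l_{i,\tau}(\hat y_\tau(x))-\omega_\tau(x)\le-\varepsilon\ \text{ for all $i$ and all }\tau<t\},$$
or chosen arbitrarily if this set is empty. A drain slot updates the trackers and posterior, but leaves the weights and the phase sum unchanged.

### 5.2 Performance Analysis

**Assumption 1 (Exogenous loads).** *The sequence $r_1,\dots,r_T$ is independent of the capacities, the noise and the scheme's internal randomness.*

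**Assumption 2 (Slater's condition).** *Some $\tilde x\in\mathcal X$ has $l_{i,t}(y(\tilde x))\le-\varepsilon$ for all $i,t$.*

Assumption 1 allows every deterministic load sequence, and we condition on the loads from now on. The analysis in [1] does not specify how loads are generated, so this is an assumption that we add.

Assumption 2 is an event, because capacities are random. Theorem 1 does not need it. In [1] the Slater point carries a slot index. With a single source the two versions agree, since overloads are nondecreasing in the source rate.

**Theorem 1.** *In the model of Section 4, let Assumption 1 hold, $\delta\in(0,1/2]$ and $T\ge L$. Each mode of Algorithm 1 has the following guarantee with probability at least $1-\delta$.*

*(a) In agnostic mode,*
$$\mathrm{Reg}_T\le C(1+V_T)\Psi,\qquad \mathrm{Fit}^+_T\le C(\Psi+V_T\log^2K).$$

*(b) In informed mode, if $V_T\le V$, then*
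$$\mathrm{Reg}_T\le C(\Psi+V\log^2K),\qquad \mathrm{Fit}^+_T\le C\big(\Psi+(V\log^2K+L)\log T\big).$$

**Remark 1.** For a fixed application and fixed $\delta$, we have $\Psi=O(T^{1/3}\log^{4/3}T)$. The cube-root branch of (1) is the smaller one when $T\ge K^4L/(s\delta)^2$. For shorter horizons we still have $\Psi\le\sqrt{T\ell^{d+2}}$, and part (b) remains additive in $V$.

**Proof.** We show that estimation errors below $w$ matter mainly near a change of the optimal decision. The prior makes this rare enough that they cost $O(w^2)$ per slot on average. Larger errors cost $O(L/w)$ in total.

The proof uses six events, each failing with probability at most $\delta'$. We argue on their intersection. We may suppose $V_T<\infty$, since otherwise there is nothing to prove.

*Step 1: Confidence bounds and the net.* The Gaussian tail bound and a union bound give the first event:
$$\|y(x)-\hat y_t(x)\|\le\omega_t(x)-\rho\quad\text{for all }x,t.\tag{3}$$
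Let $\Gamma_T$ be the maximum information gain from $T$ measurements of one operator. By [4, Lemmas 5.3–5.4 and Theorem 5], the posterior variances at the sampled settings sum to at most $2\Gamma_T/\log(1+\sigma^{-2})$, and $\Gamma_T=O(\log^{d+1}T)$. The Gram matrix has rank at most $K$ and trace $T$, so also $\Gamma_T\le\frac K2\log(1+T/\sigma^2)$. Hence
$$\sum_t\omega_t(x_t)^2=O(L),\qquad \sum_tb_t(x_t)\le\frac2w\sum_t\omega_t(x_t)^2=O(\Psi).\tag{4}$$

The second event is (2). We take $\mathcal N$ to be the smaller of two nets. For the first, all values $y_i(a)-\mu_i(a)$ lie in $[-\sqrt\beta,\sqrt\beta]$ with probability at least $1-\delta'$. Rounding them to multiples of $\rho/M$ gives $\log|\mathcal N|=O(K\ell)$.

For the second, represent $y_i(a)-\mu_i(a)$ as
$$e^{-\|a\|_2^2/2}\sum_{\nu\in\mathbb N^d}\xi_{i,\nu}\,a^\nu/\sqrt{\nu!}$$
with independent standard normal coefficients. Put $A_0=\sum_\nu(2\bar x)^{|\nu|}/\sqrt{\nu!}<\infty$. The terms of degree above $p$ have expected supremum at most $2^{-p}A_0$. For some $p=O(\ell)$, Markov's inequality and Gaussian tails therefore show the following with probability at least $1-\delta'$: all $M$ tails are below $\rho/(2M)$, and all $O(\ell^d)$ other coefficients are $O(\sqrt\ell)$. Rounding those coefficients to multiples of $\rho/(2MA_0)$ gives $\log|\mathcal N|=O(\ell^{d+1})$.

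By (2) and (3), the trackers of $v^\circ$ stay alive. Every alive model satisfies
$$\|v(x)-y(x)\|\le2\omega_t(x).\tag{5}$$
The vectors $y(x)$, $\hat y_t(x)$ and $v(x)$, for alive $v$, all have norm at most $D/2$. Since $g_t(y(x_t^*))=0$, the defects of alive trackers are at most $D$. Also $\omega_t\le D/4$.

*Step 2: A good tracker.* The capacity $y_i(x_i)$ has variance one and is independent of the upstream capacities. Thus
$$\Pr\{|l_{i,t}(y(x))|\le a\}\le Ga\qquad(a>0).\tag{6}$$
This gives the third event: $|l_{i,t}(y(x))|>\rho$ for all $i,t,x$. On it, $v^\circ$ and $y$ have the same feasible configurations in every slot. Consequently $|F_t(v^\circ)-F_t(y)|\le\rho$ and $m_t^{v^\circ}(x^*_t)\le2\rho$.

Defects are 1-Lipschitz, so
$$m_t(\pi)\le \mathrm{dist}_v(x^\pi_t,x^\pi_{t+1})+m^v_t(x^\pi_{t+1}).$$
A tracker's total defect is therefore at most its task-system cost after the dummy sequence. By the choice of that sequence, the expectation of this cost is at most $1$ plus $\alpha$ times the increase in OPT. For $v^\circ$, following the optimal sequence that defines $V_T$ shows that this increase is at most $D+1+V_T+5\rho T$.

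Let $\pi^\circ$ be the tracker of $v^\circ$ with least total defect. Write $u_t=x_t^{\pi^\circ}$ and $m^\circ_t=m_t(\pi^\circ)$. Conditionally on $y$, apply Markov's inequality to each independent copy. This gives the fourth event:
$$U^\circ:=\sum_tm_t^\circ\le C_0(V_T+D)\log^2K.\tag{7}$$
We also have
$$F_t(y)-f_t(y(u_t))\le m^\circ_t+2\rho.\tag{8}$$

*Step 3: Comparisons are stable to second order.* Put $P_v(u,x)=[f_t(v(u))-f_t(v(x))]_+$. We construct $R_t\ge0$, depending only on $y$ and $r_t$, such that $\mathbb ER_t\le64MK^2w^2/s$ and
$$P_v(u,x)\le2P_y(u,x)+R_t,\qquad P_y(u,x)\le2P_v(u,x)+R_t.\tag{9}$$
Here $v$ is any model with $\|v(u)-y(u)\|\le2w$ and $\|v(x)-y(x)\|\le2w$.

The case $u=x$ is trivial, so fix $u\ne x$. Let $\theta$ list the at most $2M$ distinct capacities used by $u$ or $x$. Regard the two throughputs as concave functions $\phi_1,\phi_2$ of $\theta$. Then $\varphi=-\min\{\phi_1,\phi_2\}$ is convex and 1-Lipschitz in each coordinate, and
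$$P:=[\phi_1-\phi_2]_+=\phi_1+\varphi.$$
The function $\Theta(\xi)=\varphi(\theta+\xi)+\varphi(\theta-\xi)-2\varphi(\theta)$ is nonnegative, even and convex. On the ball $\|\xi\|\le8w$ it is therefore at most $R^{u,x}:=\sum_j\Theta(8w\mathbf e_j)$, where the $\mathbf e_j$ are the coordinate vectors.

The model $v$ corresponds to $\theta+\xi$ with $\|\xi\|\le4w$. Since $P\ge0$ and $\phi_1$ is concave,
$$P(\theta+\xi)\le P(\theta+\xi)+P(\theta-\xi)\le2P(\theta)+\Theta(\xi).$$
For the same reasons,
$$\begin{aligned}P(\theta)&\le P(\theta)+P(\theta+2\xi)\\&\le2P(\theta+\xi)+\varphi(\theta)+\varphi(\theta+2\xi)-2\varphi(\theta+\xi)\\&\le2P(\theta+\xi)+\Theta(2\xi).\end{aligned}$$
The last line uses $3\varphi(\theta)\le2\varphi(\theta+\xi)+\varphi(\theta-2\xi)$. So (9) holds when $R_t$ is the sum of $R^{u,x}$ over unordered pairs.

To bound the expectation, condition on all coordinates of $\theta$ except $\theta_j$. At most one of them belongs to the same operator as $\theta_j$. Hence the conditional density of $\theta_j$ is at most $1/(s\sqrt{2\pi})$. A convex 1-Lipschitz function of one variable satisfies
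$$\int\big(\varphi(z+a)+\varphi(z-a)-2\varphi(z)\big)\,dz=a^2\big(\varphi'(\infty)-\varphi'(-\infty)\big)\le2a^2.$$
Thus $\mathbb E\,\Theta(8w\mathbf e_j)\le64w^2/s$, which gives the bound on $\mathbb ER_t$.

Call slot $t$ *critical* if $|l_{i,t}(y(x))|\le3w$ for some $i,x$. Set
$$Z_t=w\mathbf 1\{t\text{ is critical}\}+\min\{w,R_t\}.$$
Then $Z_t\le2w$, and (6) gives $\mathbb EZ_t\le CK^2w^2/s$. Markov's inequality gives the fifth event:
$$\sum_tZ_t\le C\min\{wT,\ K^2w^2T/(s\delta)\}.$$
By (1), one of these two terms equals $\Psi$. Together with (4), this yields
$$S:=\sum_t\big(b_t(x_t)+Z_t+\rho\big)\le C_0\Psi.\tag{10}$$

*Step 4: One-slot inequalities.* Fix a slot and an alive tracker $\pi$ with model $v$. Write $x=x_t^\pi$, $u=u_t$ and $m=m_t(\pi)$, and drop the index $t$. Define
$$\Delta=f(y(u))-f(y(x)),\quad \bar\Delta=\bar f(u)-\bar f(x),\quad \chi=m+m^\circ+b(x)+Z+\rho.$$
Then $|\Delta|\le D$ and $\chi\le3D$. We claim
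$$g(y(x))\le3\chi,\qquad[-\Delta]_+\le D\chi/w,\qquad \Delta\le\bar\Delta+4\chi.\tag{11}$$

First note what happens when $\chi<w$. Then $\omega(x)\le w$, the slot is not critical, and $R=Z$. Moreover, both $x$ and $u$ are feasible for $y$. Indeed, an overload at $x$ would exceed $3w$, so (5) would give $m>w$. An overload at $u$ would give $m^\circ+\rho>3w$ by (2).

If $\chi<w$, it follows that $g(y(x))=0$, and (8) gives $-\Delta\le m^\circ+2\rho\le2\chi$. If $\chi\ge w$, then $|\Delta|\le D\chi/w$ and
$$g(y(x))\le m+2\omega(x)\le m+b(x)+2w\le3\chi.$$
This proves the first two claims.

For the third, (3) and $\omega(x)\le w+b(x)/2$ give
$$\Delta-\bar\Delta\le\omega(u)-b(u)+w+\tfrac32b(x).$$
If $\omega(u)>w$, this is at most $\frac32\chi$. If $\omega(u)\le w\le\chi$, it is at most $\frac72\chi$.

In the remaining case, $\omega(u)\le w$ and $\chi<w$, so both bonuses vanish. The configuration $u$ has slack above $3w$ under $y$, so by (5) it is feasible for $v$. Hence $P_v(u,x)\le m$. Applying (9) to $v$ and to $\hat y$ gives
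$$\Delta\le2m+R,\qquad-\bar\Delta\le2[-\Delta]_++R\le2m^\circ+4\rho+R.$$
Their sum is at most $4\chi$, which proves (11).

*Step 5: The selector.* For an alive tracker put
$$X_t(\pi)=-\eta\Delta+4\eta\chi-\lambda m+\lambda m^\circ.$$
Then $|X_t|\le13\eta D+\lambda D\le1/4$.

Consider the total weight of the alive trackers divided by the weight of $\pi^\circ$. This ratio is always at least 1, and it is at most $|\Pi|$ when a phase starts. By (11), slot $t$ multiplies it by at most $\mathbb E_{p_t}e^{X_t}$. So every initial segment $J$ of a phase satisfies
$$\sum_{t\in J}\log\mathbb E_{p_t}e^{X_t}\ge-\log|\Pi|.\tag{12}$$

To pass to the sampled trackers, condition on $y$ and on all tracker randomness. Take any $\pi^\circ$ if (2) fails, and clip $X_t$ to $[-1/4,1/4]$. This changes nothing on our events, and $X_t(\cdot)$ is determined before $\pi_t$ is drawn. For $|X|\le1/4$,
$$e^X\le1+X+X^2,\qquad e^{-X-3X^2}\le1-X-X^2.$$
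Since $(1+a)(1-a)\le1$, the products of the factors
$$e^{-X_t(\pi_t)-3X_t(\pi_t)^2}\,\mathbb E_{p_t}e^{X_t}$$
from any fixed starting slot form a nonnegative supermartingale. Ville's inequality and a union bound give the sixth event: all these products are at most $T/\delta'$. For large $C_0$ we have $\Lambda\ge\log(|\Pi|T/\delta')$, so (12) implies
$$\sum_{t\in J}\big(X_t(\pi_t)+3X_t(\pi_t)^2\big)\ge-\Lambda.\tag{13}$$

By (11), $\Delta^2\le D\Delta+2D[-\Delta]_+\le D\Delta+2D^2\chi/w$. Cauchy–Schwarz and the bounds on $\eta$ and $\lambda$ now give
$$3X_t^2\le12\big(\eta^2\Delta^2+16\eta^2\chi^2+\lambda^2m^2+\lambda^2(m^\circ)^2\big)\le12\eta^2D\Delta+\eta\chi+\tfrac\lambda2(m+m^\circ).$$
Put $\kappa=1-12\eta D\in[1/2,1]$. Since $5\eta\le\lambda/4$,
$$X_t+3X_t^2\le-\kappa\eta\Delta-\tfrac\lambda4m+2\lambda m^\circ+5\eta\big(b(x)+Z+\rho\big).$$
From now on, $\Delta_t,m_t,\chi_t$ refer to $\pi_t$. Combining (10), (13) and $5\eta C_0\Psi\le\Lambda$, we obtain
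$$\kappa\eta\sum_{t\in J}\Delta_t+\frac\lambda4\sum_{t\in J}m_t\le2\Lambda+2\lambda U^\circ.\tag{14}$$

*Step 6: Regret and fit.* Let $U=\sum_tm_t$. By (8) and (11),
$$\mathrm{Reg}_T\le\sum_t\Delta_t+U^\circ+2,\qquad \mathrm{Fit}_T^+\le3\sum_t\chi_t\le3(U+U^\circ+S).\tag{15}$$
In both modes, $\Lambda/\eta_0=O(\Psi+\Lambda/\lambda)$.

In agnostic mode there is one phase. We have $\Lambda/\lambda=O(L)$, and (7) gives $\lambda U^\circ=O((1+V_T)\Lambda)$. Thus (14) gives $\sum_t\Delta_t\le C(1+V_T)\Psi$. For the fit, (11) and $\eta D/w\le\lambda/8$ give
$$-\kappa\eta\sum_t\Delta_t\le\tfrac\lambda8(U+U^\circ+S).$$
Substituting in (14) yields $U=O(\Lambda/\lambda+U^\circ+S)$. Part (a) follows from (7), (10) and (15).

In informed mode with $V_T\le V$, the right side of (14) is at most $4\Lambda$. So any phase with rate $\eta$ has $\sum\Delta_t\le8\Lambda/\eta$. A completed phase has $\sum m_t\ge80\Lambda/\lambda$, and hence
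$$\sum\Delta_t\le-16\Lambda/\eta.\tag{16}$$
If there are several phases, the last one is cancelled by its predecessor, whose rate is twice as large. All earlier phases contribute negative amounts. Therefore
$$\sum_t\Delta_t\le8\Lambda/\eta_0=O(\Psi+V\log^2K).$$

Since $\Delta_t\ge-D$, (16) shows that a phase with rate $2^{-j}\eta_0$ can be completed only if $2^j\le T$. There are thus $O(\log T)$ phases, each with total defect at most $80\Lambda/\lambda+D$. So $U=O((V\log^2K+L)\log T)$, and (15) proves part (b). ∎

Under Slater's condition we can bound the backlog of each operator at every time.

**Theorem 2.** *Under the hypotheses of Theorem 1, run either mode with the draining rule and a given $\varepsilon\in(0,1]$. With probability at least $1-\delta$, if Assumption 2 holds, then*
$$\sum_{t=t_1}^{t_2}l_{i,t}(y(x_t))\le CL/\varepsilon\qquad\text{for all $i$ and all }t_1\le t_2\le T.$$
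*In particular, the fit of [1] is at most $CL/\varepsilon$, whatever $V_T$ is. On the same event, the bounds of Theorem 1 hold after adding $C\sqrt\ell\,(\mathcal F/\varepsilon+L/\varepsilon^2)$, where $\mathcal F$ is that theorem's bound on $\mathrm{Fit}^+_T$.*

**Proof.** Whether a slot is a drain slot is decided before its configuration is drawn. The previous proof therefore applies to the other slots, which we call regular, with $X_t=0$ in drain slots. In particular, $\sum\chi_t=O(\mathcal F)$ over regular slots whenever the relevant part of Theorem 1 applies.

Call a drain slot a *miss* if $x_t\notin\mathcal S_{t+1}$. The set $\mathcal S_{t+1}$ is determined before $x_t$ is drawn. If it omits a fraction $p$ of $\mathcal S_t$, a miss has probability $p$. Since $(1+p)(1-p)\le1$, the process $2^{\#\text{misses}}|\mathcal S_{t+1}|$ is a supermartingale starting at $K$. By (3), $\tilde x$ is never removed. Ville's inequality gives a seventh event, on which there are at most $\log_2(K/\delta')$ misses.

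We always have $\bar l_t\le2D$. In a drain slot without a miss,
$$\bar l_t\le-\varepsilon+2\omega_t(x_t)\le-\varepsilon/2+2\omega_t(x_t)^2/\varepsilon.$$
Because $Q_{t-1}>1$, every drain slot therefore satisfies
$$Q_t-Q_{t-1}\le-\varepsilon/2+2\omega_t(x_t)^2/\varepsilon+3D\,\mathbf 1\{\text{miss}\}.\tag{17}$$
By (4), the last two terms sum to $O(L/\varepsilon)$. A regular slot leaves $Q_t\le1+2D$. Hence $Q_t=O(L/\varepsilon)$ for all $t$. The backlog bound follows, since $l_{i,t}(y(x_t))\le\bar l_t$ and $\sum_{t=t_1}^{t_2}\bar l_t\le Q_{t_2}$.

In a regular slot, $[\bar l_t]_+\le6\chi_t$. Indeed, if $\chi_t<w$, Step 4 shows that $x_t$ has slack above $3w$ and width at most $w$, so $\bar l_t<0$. Otherwise $\bar l_t\le g_t(y(x_t))+2\omega_t(x_t)\le6\chi_t$.

Summing the increments of $Q_t$ and using (17) and $Q_T\ge0$, we find that there are $O(\mathcal F/\varepsilon+L/\varepsilon^2)$ drain slots. Each adds at most $D$ to the regret and to $\mathrm{Fit}^+_T$. ∎

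## 6 LOWER-BOUND EVALUATION OF CONVOY

We now compare these guarantees with what any scheme can achieve under the feedback of Section 4.2. In this section $c,C>0$ are absolute constants, and $\psi=\min\{(T/\delta)^{1/3},\sqrt T\}$.

**Theorem 3.** *Let $T\ge C$ and $0<\delta\le c$. For every scheme and each event below, there are an application and a deterministic load sequence such that, with probability greater than $\delta$, the event occurs and Assumption 2 holds with $\varepsilon=1$. The applications have $M,K\le4$, $d=\sigma=1$, and $G,\bar x,\bar\mu,1/s\le C$.*

*(a) For any given $V\in[C,T]$: $\ V_T\le V$ and $\mathrm{Reg}_T\ge c(\psi+V)$.*

*(b) $V_T\le C$, and either $\mathrm{Fit}^+_T\ge c\psi$ or $\mathrm{Reg}_T\ge c\psi^2$.*

*(c) For any given $1\le q\le c\min\{\psi/\delta,\psi^2\}$: either $V_T\le C$ and $\mathrm{Fit}^+_T>q$, or $V_T\le Cq$ and $\mathrm{Reg}_T\ge c\psi^2$.*

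Part (a) matches the regret of Theorem 1(b) up to logarithms. Part (b) does the same for the fit at bounded variation.

To interpret (c), let $\delta=T^{-a}$ for a fixed $a>0$, and take $q$ to be $\psi$ times a large power of $\log T$. Then, for any fixed $\epsilon>0$, no scheme guarantees both
$$\mathrm{Fit}^+_T=\tilde O(\psi+V_T)\quad\text{and}\quad\mathrm{Reg}_T=\tilde O(\psi+V_T\psi^{1-\epsilon})$$
with probability $1-\delta$. In this regime, the product in Theorem 1(a) is necessary.

### 6.1 Setup of Two Hard Applications

Let $\mathcal G$ be the event that every capacity is within $1/2$ of its prior mean. The descriptions below hold on $\mathcal G$.

A *fork* is an operator with its own source of rate $r\le50$. It has three outgoing edges of weight $1/3$, with throughput functions $r/3$, $r/3$ and $r/30$. With capacity $z\ge39$, it has slack at least 4. It sends $\min\{z,r\}/3$ on each of the first two edges and $r/30$ on the third.

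**Application I** consists of two forks whose edges all lead to the sink. The prior means are $\mu_1(0)=\mu_2(0)=40$, $\mu_1(1)=44$ and $\mu_2(1)=48$. The configurations are $A=(1,0)$ and $O=(0,1)$. The source rates are $50$ and $\tau\in[41,47]$.

Both configurations have slack at least 1. The throughput of $A$ minus that of $O$ is $\frac23(\theta-\tau)$, where
$$\theta=Y-y_1(0)+y_2(0),\qquad Y=y_1(1).$$
Each switch of the optimum adds at most 14 to $V_T$.

**Application II** has four operators and a parameter $\gamma\le10^{-3}$, chosen below.

- Operator 1 is a fork with source rate 50. Its settings $0,1,2$ have means $40,44,48$. Its first edge leads to operator 2 and the others to the sink.
- Operators 2, 3 and 4 each have their own source and a single edge to the sink. Their settings $0,1$ have means $44,50$.
- Operator 2 has source rate $\tau\in[43,44]$ and throughput function $\tau+\gamma e$, where $e$ is the flow from operator 1.
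- Operators 3 and 4 have identity throughput functions. In each slot one of them is *hot*, with source rate 47. The other has rate 40.

The configurations are
$$O=(0,1,1,1),\quad A_3=(1,0,1,0),\quad A_4=(1,0,0,1),\quad B=(2,0,1,1).$$
Put $Y=y_2(0)$, $\ \theta=Y-\gamma y_1(1)/3$ and $\gamma'=\gamma(y_1(2)-y_1(1))/3\in[\gamma,2\gamma]$. Then:

- $O$ always has slack at least 1.
- $A_i$ overloads operator 2 by $[\tau-\theta]_+$. If $i$ is hot, it has no other overload. Otherwise it also has an overload of at least 2.
- $B$ has total overload $[\tau-\theta+\gamma']_+$.

Up to a term common to all configurations, the throughput is at most $(1+\gamma)y_1(x_1)/3$, with equality when $x$ is feasible. So feasible configurations are ranked $O<A_i<B$, with gaps of at least 1. No configuration beats a feasible one by more than 4, and none beats $B$ when $B$ is feasible. Each switch of the optimum adds at most a constant to $V_T$.

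In both applications, $Y$ is measured exactly when a configuration other than $O$ is deployed.

### 6.2 A Staircase Load

Condition on all capacities except $Y$, and suppose they are within $1/10$ of their means. Then $\theta\in[43.9,44.1]$ implies $\mathcal G$, and the conditional density of $\theta$ is bounded below on this interval. Let $c_1>0$ be an absolute lower bound on this density times the probability of the supposition. Put $C_1=32/c_1$ and
$$n=\Big\lfloor\min\Big\{\frac T2,\Big(\frac T{2C_1\delta}\Big)^{2/3}\Big\}\Big\rfloor,\quad J=\lceil C_1\delta\sqrt n\rceil,\quad\zeta=\frac1{4\sqrt n},\quad\gamma=\frac1{1000J}.$$
For large $T$ and small $\delta$, we have
$$Jn\le T,\qquad\gamma\ge3\zeta,\qquad n=\Theta(\psi^2),\qquad n\gamma=\Theta(\min\{\psi/\delta,\psi^2\}).$$

Split the first $Jn$ slots into $J$ blocks of length $n$. Use $\tau=\tau_j:=44-4\gamma j$ in block $j$, and $\tau_{J+1}$ afterwards. Let $E_j$ be the event that $Y$ is measured at least $n/10$ times by the end of block $j$.

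For $z\in[\zeta,2\zeta]$, let $\Pr_\pm$ denote probability given the other capacities and $\theta=\tau_j\pm z$. Generate the successive measurements of $Y$ in advance. The event $E_j$ depends only on the first $n$ of them and on randomness with the same law in both cases. The Kullback–Leibler divergence between the two laws is at most $n(4\zeta)^2/2=1/2$. By Pinsker's inequality,
$$\Pr\nolimits_-(E_j)+\Pr\nolimits_+(E_j^c)\ge1/2.\tag{18}$$

The intervals $\tau_j\pm[\zeta,2\zeta]$ are disjoint. Suppose an event $H$ satisfies
$$\Pr\nolimits_-(H)+\Pr\nolimits_+(H)\ge1/4\tag{19}$$
for every such pair. Integration then gives $\Pr(H\cap\mathcal G)\ge c_1J\zeta/4\ge2\delta$. The loads may contain independent randomness, because averaging then yields a deterministic sequence with at least the same probability.

### 6.3 Proof of Theorem 3

*Part (a).* Use Application I, in which every slot has nonnegative regret. Under the staircase, the optimum switches at most once. Under $\Pr_-$, the event $E_j$ costs at least $\frac23\zeta n/10$. Under $\Pr_+$, the event $E_j^c$ costs at least $\frac23\zeta\cdot0.9n$. By (18) and (19), the regret is $\Omega(\psi)$ with probability greater than $\delta$.

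For the term $V$, draw $\tau$ independently and uniformly from $\{41,47\}$ in the first $N=\lfloor V/14\rfloor$ slots, and then hold it fixed. On $\mathcal G$ we have $V_T\le V$. The number of wrong choices in these slots is Binomial$(N,1/2)$, and each costs at least 1. So the regret is at least $N/2$ with probability at least $\Pr(\mathcal G)/2>\delta$. Taking the stronger of the two constructions proves (a).

*Part (b).* Use Application II with a fixed hot operator. Under both $\Pr_-$ and $\Pr_+$, the optimum is $O$ before block $j$ and $B$ after it. During block $j$ it is $O$ under $\Pr_-$, and the hot $A_i$ under $\Pr_+$. Hence $V_T\le C$.

Under $\Pr_-$, each deployment other than $O$ through block $j$ has overload at least $\zeta$. So $E_j$ implies $\mathrm{Fit}^+_T\ge n\zeta/10$. Under $\Pr_+$, the event $E_j^c$ implies
$$\mathrm{Reg}_T\ge0.9n-4(0.1n)=n/2.\tag{20}$$
Now apply (18) and (19).

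*Part (c).* Use Application II again. Choose the first hot operator uniformly, and switch it independently in each later slot with probability $p=640q/n$. For small $c$ we have $p\le1/2$ and $n\gamma/20>q$.

Under $\Pr_-$ the optimum is never $A_3$ or $A_4$, so $V_T\le C$. On $E_j$ there are two possibilities. If $B$ is deployed at least $n/20$ times through block $j$, then $\mathrm{Fit}^+_T\ge n\gamma/20>q$.

Otherwise, $A_3$ and $A_4$ are together deployed at least $n/20$ times. Each such deployment misses the hot operator with conditional probability at least $p$. The misses among the first $\lceil n/20\rceil$ deployments can therefore be coupled to dominate a binomial variable with mean at least $32q$. By Chebyshev's inequality, this variable exceeds $16q$ except with probability $1/8$. Thus
$$\Pr\nolimits_-(\mathrm{Fit}^+_T>q)\ge\Pr\nolimits_-(E_j)-1/8.$$

Under $\Pr_+$, only the switches in block $j$ affect $V_T$. By Markov's inequality there are at most $8np$ of them, except with probability $1/8$. In that case $V_T\le Cq$. Inequality (20) still holds on $E_j^c$. So (18) gives (19) for the event in (c). ∎

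## 7 CONCLUSION

For a fixed finite configuration set, concave Lipschitz throughput functions and exogenous loads, we have determined the optimal regret in the noisy-capacity model of [1] up to logarithms. Given a variation bound $V$, it is $\min\{(T/\delta)^{1/3},\sqrt T\}+V$. *Convoy* attains this rate together with cancellation-free fit of the same order, without Slater's condition. A known common slack also gives polylogarithmic backlogs.

We have not determined the optimal dependence on $K$, the price of an unknown variation at constant $\delta$, or the rates for loads that react to the scheme. *Convoy* enumerates a large net of models, and finding an efficient implementation remains open.
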